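# Co-Branding with Few Seasons: A Tight Approximation of the Bayes-Optimal Campaign Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A parent brand often has more sub-brands than seasons in which to test them. Regret bounds against a fully informed planner are then vacuous, and the natural benchmark is the best possible learner. We study this benchmark for probabilistic coverage with a hard budget $B$ per season, bounded integer spending levels, and independent priors on the sub-brands. For every fixed $\epsilon>0$ and every horizon $T$, we give a polynomial-time policy with expected revenue at least
$$\big(1-(1-1/B)^B\big)\,\mathrm{OPT}-\epsilon T,$$
where OPT is the Bayes-optimal revenue and each season pays at most 1. The ratio always exceeds $1-1/e$, the hardness threshold for a single season with known parameters. For $B=2$, where the known-parameter problem is trivial, our ratio $3/4$ is optimal under the Small-Set Expansion Hypothesis.

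## 1 Introduction

Co-branding campaigns are expensive and infrequent, so a brand must earn while it learns. Dai, Sun, Zuo, Liu and Lui [1] model the problem as a combinatorial semi-bandit [2, 3] with $U$ sub-brands, $V$ target brands and $N$ spending plans per sub-brand. They combine a $(1-1/e)$-approximate budget allocation, in the tradition of [4], with a regret bound of $\tilde O(V\sqrt{NUT})$. They also stress short-term performance and use historical data to protect it.

Their bound exceeds the largest possible revenue until $T$ is of order $NU$, while their datasets list 161 to 269 initiators. The benchmark is responsible for this. If one unknown sub-brand is good and most can never be tried, no learner approaches an informed planner. The short-term question is therefore different: *given a prior built from historical data, how much of the best learner's revenue can an efficient policy secure?*

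*Two obstacles meet in this question.* Coverage is NP-hard to approximate beyond $1-1/e$ even without uncertainty [5]. In addition, optimal exploration is a dynamic program over exponentially many joint beliefs. For additive rewards, Farias and Madan [6] obtain ratio $1/8$ and Guha and Munagala [7] obtain $1/2-\epsilon$. The latter also obtain smaller constants when the reward is the maximum over the played arms. These results use single-arm relaxations [8], whose gap for our problem falls below $1-1/e$ (Section 3).

Other approaches cover different settings. Block-adaptive policies give approximation schemes for stochastic knapsack and probing [9, 10, 11], but they need a low-dimensional global state and never return to an item. Here unfinished tests can be resumed, and the value of a sub-brand is a $V$-dimensional vector. Adaptive submodularity [12] and adaptive seeding [13] evaluate one final set. Sellke and Valiant [14] compete with the best learner, but count mistakes rather than revenue. To our knowledge, no earlier result reaches $1-1/e$ for the present problem.

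**Offline Phase.** We enumerate constant-size contingency plans, called calendars, and solve a linear program for each. A calendar records how often important discoveries occur and how the budget reacts to them. It does not name the sub-brands involved.

**Online Phase.** The sub-brands run independent tests and bid for promotion. Thinning the bids makes the calendar's transitions Poisson, and a pipeline turns expected capacities into hard budgets.

Our contributions are as follows.

- **Model Formulation.** We pose co-branding against the Bayes-optimal policy, a benchmark that is meaningful at every horizon.
- **Algorithm Design.** We obtain ratio $1-(1-1/B)^B$, up to $\epsilon T$, for every budget. Constant-size trees and Poisson approximation come from [9, 10, 11], the coverage relaxation from [15], and random colors from [16]. The main new step is a duality argument that bounds every adaptive policy by some calendar.
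- **Theoretical Analysis.** We show that the ratio is optimal as $B\to\infty$ and, under the Small-Set Expansion Hypothesis, at $B=2$.

## 2 Model and Problem Formulation

Write $[n]=\{1,\dots,n\}$. Appendix A treats unknown market gains.

### 2.1 Bayesian Co-Branding Graph Model

There are sub-brands $u\in[U]$ and targets $v\in[V]$ with known gains $g_v\ge0$, where $\sum_v g_v\le1$. In each of $T$ seasons the parent *plays* some sub-brands, each at one spending level $s\in[S]$. The levels must sum to at most the integer budget $B\ge S$. A play produces an outcome that includes an acceptance vector in $\{0,1\}^V$. The season's revenue is the total gain of the targets that accept at least one sub-brand.

Each sub-brand has a hidden type $\theta_u$, and the types are independent. Given the types, all plays have independent outcomes, with laws determined by $(u,\theta_u,s)$. Within one play, targets may be arbitrarily correlated. Let $\mu(\theta_u,s)$ be the mean acceptance vector. A level missing from a sub-brand's menu is modeled as an uninformative play that nobody accepts.

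Independent plays with mean vectors $a_1,\dots,a_n$ have expected revenue
$$f(a_1,\dots,a_n)=\sum_v g_v\Big(1-\prod_i(1-a_{i,v})\Big),$$
which is the reward of [1]. We use the weighted notation $\langle a,b\rangle=\sum_v g_va_vb_v$ and $\|a\|=\sum_v g_v|a_v|$.

### 2.2 Online Feedback and Beliefs

The outcome of every play is observed. As in [7], the input lists each sub-brand's belief states explicitly, for histories of up to $T$ observations. A state $x$ records the sub-brand, its posterior and its number of observations. For each level $s$, the input gives the posterior mean $\mu(x,s)$ and the law of the updated state. Updates are computable in polynomial time.

Let $\mathcal X$ be the union of these single-brand state spaces. For example, if a campaign is a hit with a Beta-distributed probability at each level, and a hit has known acceptance probabilities, then $|\mathcal X|\le U(T+1)^{2S}$.

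### 2.3 Unified Problem Formulation

Let OPT be the largest expected total revenue of any adaptive policy, with no limit on computation. We want to approximate OPT in time polynomial in the input size. When the types are known, this is the offline allocation problem of [1], repeated $T$ times. Put
$$\alpha_B=1-(1-1/B)^B,\qquad 1-1/e<\alpha_B\le 1-1/e+1/B .$$

## 3 Algorithmic Design

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. A *constant* depends only on $\epsilon$ and $S$, while $O(\cdot)$ hides absolute constants. Appendix B specifies the constants $\ell,n_0,J_{\max},T_0$ and $G$.

**Two Easy Regimes.** If $B\ge S/\epsilon^3$, it suffices to enforce the budget in expectation (Appendix B.1). If $B<S/\epsilon^3$ and $T<T_0$, only polynomially many joint beliefs are reachable, and dynamic programming is exact. The rest of this section treats constant $B$ and $T\ge T_0$.

**Why Expected Budgets Fail.** Let $B=2$, $S=1$ and $T\gg U\gg1$. Each sub-brand is good with probability $2/U$ and useless otherwise. Good sub-brands cover pairwise independent halves of the targets. With the budget enforced only in expectation, the linear relaxation has value close to 1 per season. The true optimum is close to $\frac34-\frac54e^{-2}\approx0.58$. A useful relaxation must therefore track which discoveries have occurred.

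### 3.1 Calendar Optimization via Offline Planning

**Pilots.** To *audit* a sub-brand is to play it $\ell$ times at each level. The policy begins by auditing at most $n_0$ adaptively chosen sub-brands, called *pilots*. Their beliefs are then frozen.

**Colors and Patterns.** Fix an integer $J\ge1$, and let $Q$ be the least prime with $Q\ge(J^2+B^2)/\epsilon$. Color each sub-brand by the inner product, modulo $Q$, of its base-$Q$ digits with a fixed vector. There are at most $QU$ such colorings. Any two sub-brands share a color in a $1/Q$ fraction of them.

A *pattern* is a list of slots, each with a level, whose levels sum to at most $B$. A slot is *open*, *pilot* or *promoted*. Pilot and promoted slots carry colors, and two slots of the same kind never share a color.

**Calendars.** Let $\gamma=\epsilon/(BJ^2)$ and $m=\lceil(J+3)/\gamma\rceil$. A *calendar of height $j$* is a nonempty sequence of at most $m$ stages. Each stage $\nu$ specifies:

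- a duration $d_{\nu p}$ for every pattern $p$;
- if $j>1$, a rate for every pair consisting of a color and a calendar of height $j-1$.

These entries lie on a uniform rational grid in $[0,1]$. The grid depends on $j$ and is fine enough that rounding up all entries of $m$ stages adds at most $\gamma$ in total. The total rate $\Lambda_\nu$ of each stage is at most $3\gamma$, and these totals sum to at most $J+2$ over the sequence.

Unfold a calendar into a tree. A stage $\nu$ has a *successor* $\nu^+$, which is the next stage or, after the last stage, an empty leaf. It also has one *child* $\chi$ for each positive rate. The child is the first stage of the corresponding calendar, and it carries that color and that rate $\lambda_\chi$. Define weights by
$$P(\text{root})=1,\qquad P(\nu^+)=e^{-\Lambda_\nu}P(\nu),\qquad P(\chi)=\lambda_\chi P(\nu).$$
A calendar is *valid* if the children on every path have distinct colors. Its *length* is the largest total duration on a path. Let $\mathcal C_J$ be the finite set of valid calendars of height $J$ and length at most $1+3\gamma J$.

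**Local Strategies.** Let $K=\lceil T/G^2\rceil$. At a stage $\nu$, a non-pilot starts from an inherited belief and adaptively makes two kinds of plays:

- at most $K$ *slot plays*, each assigned to an open slot of some pattern, after which it may update its belief or ignore the outcome;
- *overtime plays* at any level, after which it updates its belief.

Updates are allowed while the belief has fewer than $T$ observations. The sub-brand then either *passes*, handing its current belief to $\nu^+$, or *bids* for one child of its own color. After a bid it is absent from the subtree of $\nu^+$. Every child inherits the belief held at the **start** of $\nu$, so a stage that ends in a promotion is forgotten.

**The Linear Program.** For slot $i$ of pattern $p$ at $\nu$, with level $s$, define a vector $z_{\nu pi}$ as follows.

- *Open slot.* Let $z_{\nu pi}$ be $1/T$ times the expected sum of $\mu(x,s)$ over the plays assigned to the slot. The expected number of these plays must be at most $Td_{\nu p}$.
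- *Pilot slot.* Let $z_{\nu pi}=\sum_u h_u\mu(x_u,s)$ over the pilots of its color. The slot's variables $h_u\ge0$ sum to at most $d_{\nu p}$.
- *Promoted slot.* If $\nu$ is at or below a child $\chi$ of the slot's color, let $z_{\nu pi}=\frac{d_{\nu p}}{\lambda_\chi}\sum_u\mathbb E[\mu(x_u,s);\,u\text{ bids for }\chi]$, using the belief at the time of the bid. Otherwise let $z_{\nu pi}=0$.

The expected number of bids for each child $\chi$ must be at most $\lambda_\chi$. If $To_\nu$ is the expected number of overtime plays at $\nu$, the program is
$$\mathrm{LP}=\max\ \sum_\nu P(\nu)\Big(\sum_p\Big\|\min\Big\{d_{\nu p}\mathbf 1,\sum_i z_{\nu pi}\Big\}\Big\|-5o_\nu\Big).\tag{1}$$
The minimum is coordinatewise. Local strategies are represented by the usual flow variables on triples (stage, belief, number of slot plays), so (1) has polynomial size. Exponentials are computed to sufficient precision, which we ignore below.

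### 3.2 Calendar Execution via Online Feedback

**Within a Stage.** Let $L=\lceil T/G\rceil$. Stage $\nu$ consists of $L+K$ blocks, each containing $Gd_{\nu p}$ seasons of pattern $p$. Every non-pilot that is present and not promoted draws a uniform delay $D\in\{0,\dots,L-1\}$. It requests its $k$-th slot play in block $D+k$.

In a block, each slot of $p$ receives a list of $Gd_{\nu p}$ entries, padded with blanks:

- an open slot lists its requests;
- a pilot slot lists independent draws with probabilities $h_u/d_{\nu p}$;
- a promoted slot repeats the promoted sub-brand of its color.

The lists are shuffled independently, and each season takes the next entry of each list. Excess requests and overtime plays are run alone, in extra seasons between blocks.

**Between Stages.** Let $q_{u\chi}$ be the probability in (1) that $u$ bids for $\chi$. For each $\chi$, add a dummy sub-brand with zero acceptances that bids for it independently, so that $\sum_uq_{u\chi}=\lambda_\chi$.

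Let $q_{u\nu}$ be the sum of $q_{u\chi}$ over the children of $\nu$. Let $\bar q_{u\nu}$ be the sum of $q_{u\nu'}$ over the ancestors $\nu'$ at which the path to $\nu$ takes the successor. Accept a bid of $u$ at $\nu$ independently with probability
$$e^{-\bar q_{u\nu}}\,(1-e^{-q_{u\nu}})/q_{u\nu}.\tag{2}$$
If no bid is accepted, move to $\nu^+$. Otherwise choose any accepted bid, *promote* its bidder, and move to that child.

> **Algorithm 1: Calendar Planning** (for $B<S/\epsilon^3$ and $T\ge T_0$)
>
> 1. For every set of at most $n_0$ pilots and all their possible audited beliefs, compute $\mathrm{LP}^*$. This is the largest value of (1) over $J\le J_{\max}$, colorings, and calendars in $\mathcal C_J$.
> 2. By dynamic programming, find the adaptive pilot rule that maximizes $\mathbb E[\mathrm{LP}^*]$, and run it.
> 3. Execute the best calendar, stopping when $T$ seasons have elapsed in total.

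## 4 Theoretical Analysis

We state the results here. The longer proofs are in Appendix B.

### 4.1 Coverage Inequalities

**Lemma 1.** *On vectors in $[0,1]^V$, the function $f$ lies in $[0,1]$ and is affine and 1-Lipschitz in each argument. For $n\le B$ and every $y\in[0,1]^V$,*
$$\alpha_B\Big\|\min\Big\{\mathbf 1,\sum_ia_i\Big\}\Big\|\le f(a_1,\dots,a_n)\le\|\mathbf 1-y\|+\sum_i\langle y,a_i\rangle .$$
*For arbitrary $n$, the same holds with $1-1/e$ in place of $\alpha_B$.*

*Proof.* The first claims follow from the formula for $f$. Fix $v$ and let $z=\sum_ia_{i,v}$. The AM–GM inequality and concavity give
$$1-\prod_i(1-a_{i,v})\ge1-(1-z/B)^B\ge\alpha_B\min\{1,z\}.$$
The left side is also at most $\min\{1,z\}\le1-y_v+y_vz$. For arbitrary $n$, use $\alpha_n\ge1-1/e$. ∎

### 4.2 Approximation Guarantee

**Theorem 1 (Approximation).** *For every fixed $S$ and $\epsilon>0$, there is a randomized polynomial-time policy that never exceeds the budget and, for all $U,V,B,T$, earns at least $\alpha_B\,\mathrm{OPT}-\epsilon T$ in expectation.*

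The main regime rests on two lemmas.

**Lemma 2 (Execution).** *Given the pilot outcomes, executing an optimal solution of (1) earns at least $T(\alpha_B\mathrm{LP}-O(\epsilon))$ in expectation.*

**Lemma 3 (Relaxation).** *Some pilot rule with at most $n_0$ audits has $\mathbb E[\mathrm{LP}^*]\ge\mathrm{OPT}/T-O(\epsilon)$.*

*Proof of Theorem 1.* Appendix B.1 and exact dynamic programming cover the two easy regimes. Otherwise Algorithm 1 solves polynomially many programs of polynomial size. By Lemmas 2 and 3 it earns $\alpha_B\mathrm{OPT}-O(\epsilon)T$. Rescale $\epsilon$. ∎

**Remark 1.** The theorem needs no relation between $T$ and $U$, and no monotonicity in the spending level. Unlike the guarantees of [6, 7], it has an additive term. It gives the ratio $\alpha_B-\epsilon$ whenever $\mathrm{OPT}/T$ is bounded below by a constant. The dependence on $\epsilon$ is of tower type or worse, so the result concerns approximability and is not a practical implementation.

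### 4.3 Hardness

**Theorem 2 (Hardness).** *Let $S=1$, fix $0<\epsilon<c$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No polynomial-time policy always earns $(1-1/e+c)\,\mathrm{OPT}-\epsilon T$.*

*(b) Under the Small-Set Expansion Hypothesis, no polynomial-time policy always earns $(3/4+c)\,\mathrm{OPT}-\epsilon T$ when $B=2$.*

**Remark 2.** Part (a) is Feige's theorem [5]. Part (b) is caused entirely by exploration, since with known types one can check all pairs. As $\alpha_2=3/4$, Theorem 1 is tight there.

## 5 Conclusion

Up to $\epsilon$ per season, Bayes-optimal co-branding has the same approximation threshold, $1-1/e$, as one season with a known graph. With two campaigns per season, the threshold is $3/4$ under the Small-Set Expansion Hypothesis. We leave open whether $\alpha_B$ is tight for fixed $B\ge3$, whether the additive term can be removed, and whether $S$ can be unbounded.

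## Appendix A. Model Extensions

### A.1 Unknown Sub-Brand Gains with Exclusivity

Suppose a play of $u$ yields gains $Y_{uv}\in\{0,1/R,\dots,1\}$ whose law depends on $\theta_u$, and each target keeps its best partner. The revenue is $\sum_vg_v\max_uY_{uv}$. Replace $v$ by $R$ targets of gain $g_v/R$, where the $r$-th accepts $u$ when $Y_{uv}\ge r/R$. The revenue is unchanged, so Theorem 1 applies. For $V=1$ this is the maximum-reward bandit of [7], with simultaneous feedback and no reward budgets.

### A.2 Unknown Target Gains

Suppose the $g_v\in[0,1/V]$ are unknown, mutually independent, and independent of the types. Run our policy on their means. The additional loss is at most
$$T\sqrt{B\ln(S|\mathcal X|+1)/(2V)}.$$

To see this, let the optimal policy observe $g$. Its conditional revenue in a season is $f$ evaluated at one of at most $(S|\mathcal X|+1)^B$ tuples of beliefs and levels. For each tuple, replacing $g$ by its mean changes $f$ by a centered sub-Gaussian variable with variance proxy $1/(4V)$. The bound on the expected maximum of such variables gives the claim.

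## Appendix B. Proof Appendix

**Constants.** For $B<S/\epsilon^3$, each $J$ determines $Q,\gamma,m$ and $\mathcal C_J$. Section B.2 chooses $G=G(J)$, and Section B.3 chooses $A(J)$ and $\beta(J)$. None of these depends on $\ell$, $n_0$ or $T$. Put $\eta_0=1$, and for $0\le l<B/\epsilon$ put
$$J_l=\Big\lceil\frac{B}{\epsilon\eta_l}\Big\rceil,\qquad \eta_{l+1}=\min\Big\{\frac{\eta_l}2,\ \frac{\epsilon\,\beta(J_l)^2}{A(J_l)}\Big\}.$$
Let $\eta=\eta_{B/\epsilon}$, $J_{\max}=\max_lJ_l$, $n_0=\lceil B/(\epsilon\eta)\rceil$ and $\ell=(Sn_0)^2$. Finally, $T_0$ is sufficiently large in terms of all these.

### B.1 Large Budgets

Let $B\ge S/\epsilon^3$. Give each sub-brand a policy depending only on its own belief and the season. Let $z_{ut}$ be its expected acceptance vector in season $t$. Maximize $\sum_t\|\min\{\mathbf 1,\sum_uz_{ut}\}\|$ subject to expected spending at most $B$ in every season.

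This is a polynomial-size linear program. The single-brand marginals of any policy are feasible for it, so by the union bound its value is at least OPT.

Keep each sub-brand with probability $1-\epsilon$, and run the kept policies independently. By Lemma 1 the revenue is at least $(1-\epsilon)(1-1/e)\mathrm{OPT}$. The spending $Z$ in a season has mean at most $(1-\epsilon)B$ and variance at most $SB$.

If $Z>B$, use first-fit packing to split the season into at most $1+2Z/B$ feasible seasons. This does not reduce revenue. On this event,
$$Z/B\le\big((Z-\mathbb EZ)/(\epsilon B)\big)^2 .$$
The expected number of extra seasons is therefore at most $2ST/(\epsilon^2B)\le2\epsilon T$, and stopping at time $T$ loses at most that much. Finally, $\alpha_B\le1-1/e+\epsilon$. ∎

### B.2 Proof of Lemma 2

Let every non-pilot run its local strategy at every stage of the tree, on fresh outcomes. The real execution uses these runs at the stages it visits. Runs of different sub-brands are independent. Each belief is the posterior given the retained outcomes, so for non-pilots we may replace $\mu(x,s)$ by $\mu(\theta_u,s)$ in (1). We first ignore the cutoff at time $T$.

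**Step 1: One stage.** Define $H_\nu=\sum_pd_{\nu p}f(\cdots)$, with one argument per slot. The argument is $z_{\nu pi}/d_{\nu p}$ for open and pilot slots. For a promoted slot it is the true mean of the promoted sub-brand, or zero if there is none.

Condition on the past and on the non-pilots' types. In a block, no sub-brand appears in two lists of one pattern. The expected revenue from $p$ is therefore $Gd_{\nu p}$ times $f$ of the list averages. Here a pilot entry has vector $\mu(x_u,s)$, and any other nonblank entry has vector $\mu(\theta_u,s)$.

Now consider the requests for an open slot in the full collection of runs, without conditioning. In any block their number is a sum of independent indicators with mean at most $Gd_{\nu p}$. The expected excess is thus at most $\sqrt G$. In blocks $K,\dots,L$, their vector sum has mean $Tz_{\nu pi}/L$, and each coordinate has variance at most $G$.

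The real list differs from these requests by the excess and by at most $J$ promoted sub-brands. Hence, in these blocks,
$$\mathbb E\big[\|\text{list sum}-Gz_{\nu pi}\|;\ \nu\text{ is visited}\big]\le2\sqrt G+J+G^2/T .$$
Pilot lists satisfy the same bound.

The numbers of stages and slots do not depend on $G$. Choose $G$ to be a sufficiently large multiple of all grid denominators. By the Lipschitz property, for $T\ge G^3$:

- the expected revenue is at least $T\,\mathbb E\sum_{\nu\text{ visited}}H_\nu-O(\epsilon)T$;
- there are at most $(1+O(\epsilon))T$ regular seasons;
- the expected number of excess requests is at most $\epsilon T$.

**Step 2: Routes.** A *route* is a path from the root together with an accepted bidder for each child it enters. We also require that no bid is accepted wherever the path takes a successor. Every route extends to a leaf, and the real execution follows one such complete route.

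The bids of $u$ counted by $\bar q_{u\nu}$ and $q_{u\nu}$ are mutually exclusive events. Hence $\bar q_{u\nu}\le1$. By telescoping (2), the probability that none of the bids counted by $\bar q_{u\nu}$ is made and accepted is exactly $e^{-\bar q_{u\nu}}$.

Suppose the path to $\nu$ enters children $\chi_1,\dots,\chi_h$, and fix bidders $u_1,\dots,u_h$. They are distinct and cannot bid later on the path, because the calendar is valid. By independence, they form a route with probability
$$\exp\Big(-\sum_u\bar q_{u\nu}\Big)\prod_iq_{u_i\chi_i}\phi_i=P(\nu)\prod_i\frac{q_{u_i\chi_i}}{\lambda_{\chi_i}}\,\phi_i ,\tag{3}$$
where each $\phi_i$ has the form $(1-e^{-q})/q$ and lies in $[1-2\gamma,1]$.

Given this event, the bidders' types are independent, each conditioned only on its own bid. Since $f$ is nonnegative and affine in each argument, Lemma 1 gives
$$\mathbb E\sum_{\text{routes to }\nu}H_\nu\ge(1-2\gamma)^J\alpha_BP(\nu)\sum_p\Big\|\min\Big\{d_{\nu p}\mathbf 1,\sum_iz_{\nu pi}\Big\}\Big\|.\tag{4}$$

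We have $e^{-\Lambda}+\Lambda\le1+\Lambda^2/2$. Along any path, $\sum\Lambda_\nu^2/2\le\frac32\gamma J(J+2)\le4.5\epsilon$. So the leaves have total weight at most $e^{4.5\epsilon}$. Since also $e^{-\Lambda}+\Lambda\ge1$, the coverage part of (1) is at most $e^{4.5\epsilon}(1+3\epsilon)\le3$.

By (3), the number $N\ge1$ of complete routes has mean at most $e^{4.5\epsilon}$. Each route carries total $H$ at most 2. Discarding every complete route except the real one therefore costs at most $2\,\mathbb E[N-1]=O(\epsilon)$. Summing (4) shows that $\mathbb E\sum_{\nu\text{ visited}}H_\nu$ is at least $\alpha_B$ times the coverage part of (1), minus $O(\epsilon)$.

**Step 3: Overtime.** Sub-brand $u$ makes its overtime plays at $\nu$ only if some route to $\nu$ does not promote it. Drop the conditions on $u$ from such routes. Their number is then independent of the run of $u$, and by (3) its mean is at most $e^{\bar q_{u\nu}}P(\nu)\le eP(\nu)$.

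The expected overtime is thus at most $eT\sum_\nu P(\nu)o_\nu$. The pilots use at most $\epsilon T$ seasons. Each season cut off at time $T$ loses at most 1, and $e\le5\alpha_B$. The lemma follows. ∎

### B.3 Proof of Lemma 3

We take optimal dual prices for all calendars at once and use them to account for the revenue of an optimal policy. Because there are only constantly many price systems, we can choose the calendar after observing the policy's run.

Let $\pi$ be a deterministic optimal policy, stopped after $\lfloor(1-\epsilon)T\rfloor$ seasons. This leaves room for an audit in every belief state. The *usage* $n_u$ is the number of plays of $u$ divided by $T$, so $\sum_un_u\le B$. On the same probability space, give each sub-brand $\ell$ extra outcomes per level. These form its audit, and $\pi$ never sees them.

**Step 1: Audits.** While some unaudited $u$ has $\mathbb E[n_u\mid\text{audits so far}]\ge\eta$, make it a pilot. The expected number of pilots is at most $B/\eta$, so more than $n_0$ are needed with probability at most $\epsilon$. On that event we stop at $n_0$ pilots and use only $\mathrm{LP}^*\ge0$. Otherwise, condition on the pilot outcomes.

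For a non-pilot $u$, let $\xi$ be its own history of levels and outcomes. Define
$$\bar n(\xi)=\mathbb E[n_u\mid u\text{ reaches }\xi].$$
Initially $\bar n<\eta$. When $\bar n$ first reaches $\eta$, append the audit to $\xi$ and freeze $\xi$. For any prefix-free set $\Xi$ of histories,
$$\mathbb E\sum_un_u\mathbf 1\{u\text{ reaches }\Xi\}=\sum_{\xi\in\Xi}\Pr(\xi)\,\bar n(\xi).\tag{5}$$
In particular, at most $B/\eta$ non-pilots are audited in expectation.

By pigeonhole, there is an $l<B/\epsilon$ such that the audited histories with $\bar n\in[\eta_{l+1},\eta_l)$ carry expected usage at most $\epsilon$. Set $J=J_l$. Call an audited non-pilot *heavy* if $\bar n\ge\eta_l$. By (5), the expected number of heavy sub-brands is at most $\epsilon J$.

Let $x_u$ be the belief determined by $\xi$, or by the audit if $u$ is a pilot. The *global history* consists of the observations of $\pi$ and all audits so far. Given it, the types are independent, and $x_u$ is the true posterior of each unaudited $u$.

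For an audited sub-brand, the posterior mean has no larger mean squared error than the audit's empirical mean. Hence $\|\mu(\theta_u,s)-\mu(x_u,s)\|$ has mean at most $1/\sqrt\ell$. By Lemma 1, replacing each season's revenue by $f$ of the vectors $\mu(x_u,s)$ costs at most $2BS/(\eta\sqrt\ell)\le2\epsilon$ per season, on average over the pilot outcomes.

A play *clashes* if another sub-brand played in that season has the same color. Consider the expected number of clashing plays divided by $T$, plus the probability that there are at most $J$ heavy sub-brands and two share a color. Averaged over colorings, this sum is at most $(B^2+J^2)/Q\le\epsilon$. Fix a coloring that meets this bound.

**Step 2: Prices.** For each calendar in $\mathcal C_J$, apply linear programming duality to (1), keeping the flow constraints. Use the identity
$$\|\min\{d\mathbf 1,z\}\|=\min_{y\in[0,1]^V}\{d\|\mathbf 1-y\|+\langle y,z\rangle\}.$$
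We obtain vectors $y_{\nu p}$, multipliers $P(\nu)a_{\nu pi}\ge0$ for open and pilot slots, and multipliers $P(\nu)b_\chi\ge0$ for bids. For a pilot slot, $a_{\nu pi}\ge\langle y_{\nu p},\mu(x_u,s)\rangle$ for every pilot $u$ of its color.

Define the following quantities, all zero at leaves. Sums over $\chi$ range over the children of $\nu$.
$$\begin{aligned}
C_\nu&=\sum_pd_{\nu p}\Big(\|\mathbf 1-y_{\nu p}\|+\sum_ia_{\nu pi}\Big)+\sum_\chi\lambda_\chi(b_\chi+C_\chi)+e^{-\Lambda_\nu}C_{\nu^+},\\
R_\nu(x)&=\sum_{p,i}d_{\nu p}\langle y_{\nu p},\mu(x,s_i)\rangle+\sum_\chi\lambda_\chi R_\chi(x)+e^{-\Lambda_\nu}R_{\nu^+}(x),\\
W_\nu(x)&=w_\nu(x,0)+\sum_\chi\lambda_\chi W_\chi(x).
\end{aligned}$$
In $R_\nu$, the index $i$ ranges over promoted slots with the color of $x$, and $s_i$ is the slot's level. The value $w_\nu(x,k)$ after $k$ slot plays is the maximum of the available options below, where $x'$ is the updated belief:
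$$\begin{array}{ll}
\text{pass:}&e^{-\Lambda_\nu}W_{\nu^+}(x),\\
\text{bid:}&R_\chi(x)-b_\chi,\\
\text{overtime:}&-5/T+\mathbb E\,w_\nu(x',k),\\
\text{slot play }(k<K):&(\langle y_{\nu p},\mu(x,s_i)\rangle-a_{\nu pi})/T+\mathbb E\,w_\nu(x',k+1).
\end{array}$$
A slot play may also take $x'=x$. Strong duality gives
$$\mathrm{LP}=C_{\rm root}+\sum_{u\text{ non-pilot}}W_{\rm root}(x_u^{\rm initial})\le3.\tag{6}$$

All these quantities are nonnegative. The function $w_\nu(x,k)$ is nonincreasing in $k$ and at most $W_\nu(x)$. Also $W_{\rm root}\ge P(\nu)W_\nu$. Since $\Lambda_\nu\le1/2$, the overtime option and induction on the tree give
$$\mathbb E\,W_\nu(x')\le W_\nu(x)+10/T.\tag{7}$$

Let $M$ be the total number of stages in the trees of all calendars in $\mathcal C_J$. Summing over all these stages, define
$$\Phi(x)=\sum_\nu W_\nu(x),\qquad A=20MB+\sum_\nu 3/P(\nu).$$
The expected number of belief updates, including audits, is at most $2BT$. By (6) and (7), $\sum_u\Phi(x_u)$ over non-pilots has mean at most $A$, even when each term is stopped at its own stopping time.

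**Step 3: Promotions.** Let $\beta>0$ be small, with $2BJ\beta\le\gamma$. A non-pilot is *active* until one of the following holds:

- it is unaudited and $\Phi(x_u)\ge\beta^2$;
- it is audited and $\Phi(x_u)\ge\beta$.

These conditions are checked initially and after each season's audits. A sub-brand that ceases to be active is *promoted* if it is audited and heavy at that moment. Otherwise it is *dropped*.

At most $A/\beta^2$ sub-brands cease to be active in expectation. By (5), dropped sub-brands have expected total usage at most $\epsilon+\eta_{l+1}A/\beta^2\le2\epsilon$.

When an active unaudited $u$ is played, its new value of $\Phi$ has mean at most $\beta^2+10M(1+S\ell)/T\le2\beta^2$. Its conditional promotion probability $\rho_{ut}$ is therefore at most $2\beta$. An active audited sub-brand stays active. Let $\rho_t\le2B\beta$ be the conditional probability of some promotion in season $t$.

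We *halt* the accounting after the first season in which any of the following occurs:

1. There have been $J$ promotions, two simultaneous promotions, or two promotions of one color.
2. The sum of the $\rho_t$ reaches $J$.
3. The sum $\sum_{u\text{ active}}\Phi(x_u)$ exceeds $A/\epsilon$.
4. The conditional expected numbers of new audits sum to at least $n_0$.

Simultaneous promotions have probability at most $2B\beta\cdot\epsilon J\le\epsilon$. The other events have probability $O(\epsilon)$, by Markov's inequality and the choice of coloring.

Let $r_t$ be $f$ of the belief means of the active, promoted and non-clashing pilot sub-brands played in season $t$. Statuses and beliefs are taken at the start of the season. These plays form a pattern, with the active sub-brands in open slots.

For a global history $F$ ending at time $t_F$, let $Y(F)$ be the expected sum of $r_t/T$ over later seasons until halting. We have shown that the initial history $F_0$ satisfies
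$$\mathbb E\,Y(F_0)\ge\mathrm{OPT}/T-O(\epsilon),\tag{8}$$
where the expectation is over pilot outcomes and $Y(F_0)=0$ on the event discarded in Step 1.

**Step 4: The induction.** For any stage $\nu$, define
$$D_\nu(F)=C_\nu+\sum_{u\text{ promoted}}R_\nu(x_u)+\sum_{u\text{ active}}W_\nu(x_u).$$

**Claim.** *Let $F$ be a history with $J-j$ promotions that has not halted and is either initial or ends with a promotion. There is a valid calendar $\sigma(F)$ of height $j$ whose children, at all depths, avoid the promoted colors. Its length is at most $1-t_F/T+3\gamma j$, and*
$$Y(F)\le D_\nu(F)+42B\gamma j$$
*for every stage $\nu$ that begins a copy of $\sigma(F)$ within a calendar of $\mathcal C_J$.*

For $F_0$, the claim and (6) give $Y(F_0)\le\mathrm{LP}^*+42\epsilon$. Together with (8), this proves the lemma. We prove the claim by induction on $j$. For $j=1$ every promotion halts, so the argument needs no hypothesis.

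*The quiet run.* Starting from $F$, draw each season conditioned on no promotion, until halting or the end of $\pi$. Write $\tilde{\mathbb E}$ for this law. Write $\mathbb E_t$ and $\tilde{\mathbb E}_t$ for the true and conditioned one-season expectations. The conditioning is on a product event, so sub-brands still move independently within a season.

Let $F'$ be the history after season $t$, and let $E_t$ be the event that this season has a promotion and does not halt. Then $Y(F)=\tilde{\mathbb E}Z$, where
$$Z=\sum_t\Big(\prod_{t_F<t'<t}(1-\rho_{t'})\Big)\Big(\frac{r_t}T+\mathbb E_t[Y(F');E_t]\Big)\le1 .$$

*Its calendar.* Cut the quiet run into stages. End a stage once it has at least $\gamma T$ seasons or its $\rho_t$ sum to at least $\gamma$. There are at most $m$ stages. Each has at most $2\gamma T$ seasons and total $\rho_t$ at most $2\gamma$. An empty run gives one empty stage.

A pattern's duration is its number of seasons divided by $T$. The rate of a pair $(c,\sigma)$ is the sum, over the stage's seasons, of the conditional probability that $E_t$ occurs with promoted color $c$ and $\sigma(F')=\sigma$. Round all entries up.

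The resulting calendar obeys the rate limits, is valid, and avoids the promoted colors. Its length obeys the claimed bound, because rounding adds at most $\gamma$ and the stage containing a promotion adds at most $2\gamma$.

Let $\nu_1,\nu_2,\dots$ be the stages of any copy of this calendar, and put $P_i=\exp(-\sum_{i'<i}\Lambda_{\nu_{i'}})$. During stage $i$, the product in $Z$ is at most $e^\gamma P_i$. Let $\chi(F')$ be the child selected by $F'$. The induction hypothesis and $Z\le1$ give
$$Z\le\gamma+42B\gamma(j-1)+\sum_iP_iZ_i,\qquad Z_i=\sum_{t\text{ in stage }i}\Big(\frac{r_t}T+\mathbb E_t[D_{\chi(F')}(F');E_t]\Big).\tag{9}$$

*Concentration for all prices.* Fix a stage index $i$ and any of the $M$ stages $\nu$, whether or not it matches the run. During stage $i$, consider
$$\omega^\nu_t=\sum_{u\text{ active}}w_\nu(x_u,k_u),\qquad \Omega^\nu_t=\sum_{u\text{ active}}W_\nu(x_u),$$
where $k_u$ counts the plays of $u$ in this stage modulo $K$. Each term lies in $[0,\beta]$ and becomes zero when its sub-brand ceases to be active. Each sum starts at a value of at most $A/\epsilon$.

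By the overtime option and (7), a play raises the expectation of a term by at most $10/T$, apart from three corrections:

- a counter reset adds at most $\beta$, and there are at most $BG^2$ resets;
- conditioning on no promotion adds at most $\beta\rho_{ut}$;
- an audit adds at most $10S\ell/T$ times its conditional probability.

By the halting rules, for large $T$ these corrections total at most $\tau=\beta B(G^2+J+2)$.

For a term $w$, the nonnegative quantity $2\beta w-w^2$ has increment $2(\beta-w)\Delta w-(\Delta w)^2$. Summing over terms and seasons gives
$$\tilde{\mathbb E}\sum(\Delta w)^2\le2\beta(A/\epsilon+10B+\tau).$$
The terms move independently, so this also bounds the variance of the martingale part of $\omega^\nu$ or $\Omega^\nu$.

Let $\mathcal E$ be the sum of the maximal absolute values of all these $2Mm$ martingales. By Doob's inequality,
$$\tilde{\mathbb E}\,\mathcal E\le4Mm\sqrt{2\beta(A/\epsilon+10B+\tau)}.$$
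We choose $\beta=\beta(J)$ small enough that this bound implies
$$2m\,(\tau+B\beta+\tilde{\mathbb E}\,\mathcal E)\le\gamma.\tag{10}$$

*One stage.* Now take $\nu=\nu_i$. Let $p$ be the pattern of season $t$. Let $i(u)$ and $s_u$ be the slot and level of $u$, and let $x^*$ be the belief of the newly promoted sub-brand on $E_t$. Define
$$I_t=\frac1T\sum_{u\text{ active, played}}\big(\langle y_{\nu p},\mu(x_u,s_u)\rangle-a_{\nu p\,i(u)}\big)+\mathbb E_t\big[R_{\chi(F')}(x^*)-b_{\chi(F')};E_t\big].$$

Apply the slot-play option to each active sub-brand played, with $x'=x$ if it is already audited. Apply the overtime option to each new audit. On promotion, use the bid option if $E_t$ occurs and $w_\nu\ge0$ otherwise. This gives $I_t\le\omega^\nu_{t-1}-\tilde{\mathbb E}_t\omega^\nu_t$, up to the three corrections. Summing over the stage and using the pass option at its end,
$$\sum_tI_t\le\omega^\nu_{\rm start}-e^{-\Lambda_\nu}\Omega^{\nu^+}_{\rm end}+\tau+\mathcal E.\tag{11}$$

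For every child $\chi$ and every history $F'$ branching from this stage, the drift bound gives
$$\sum_{u\text{ active in }F'}W_\chi(x_u)\le\Omega^\chi_{\rm start}+20B\gamma+\tau+\mathcal E+B\beta.\tag{12}$$
The last term covers the branching season itself.

Bound each $r_t$ by Lemma 1 with $y=y_{\nu p}$. In $Z_i$, separate out $\sum_tI_t$, bound pilot contributions by their slot prices, and apply (12). The remaining terms are nonnegative, so we may replace their coefficients by the rounded-up durations and rates. Using (11) and the recursions for $C$, $R$ and $W$, we obtain
$$Z_i\le D_\nu(\text{start})-e^{-\Lambda_\nu}D_{\nu^+}(\text{end})+20B\gamma\Lambda_\nu+2(\tau+B\beta+\mathcal E).$$

*Telescoping.* Multiply by $P_i$ and sum over $i$. Since $\Lambda\le2(1-e^{-\Lambda})$ for $\Lambda\le1$, we have $\sum_iP_i\Lambda_{\nu_i}\le2$. Thus (9) becomes
$$Z\le D_{\nu_1}(F)+42B\gamma(j-1)+41B\gamma+2m(\tau+B\beta+\mathcal E).$$

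This holds for every copy of the run's calendar, with the same error term. We may therefore minimize $D_{\nu_1}(F)$ over the copies, taking $+\infty$ if there are none. Among the calendars produced with positive probability, let $\sigma(F)$ maximize this minimum. Taking $\tilde{\mathbb E}$ and using (10) proves the claim. ∎

### B.4 Proof of Theorem 2

Notation in this subsection is local. The revenue of a polynomial-time policy can be estimated by simulation, so it suffices to prove gaps for OPT.

**(a)** For every $\tau>0$, it is NP-hard to distinguish set systems in which $B$ sets cover everything from those in which any $B$ sets cover at most a $1-1/e+\tau$ fraction [5]. Take known types and $T=1$.

**(b)** Let $A$ be the random-walk matrix of a regular graph on $n$ vertices, and write $A(X,Y)=\sum_{x\in X,y\in Y}A_{xy}$. The Small-Set Expansion Hypothesis [17] states that for every $\kappa>0$ there is $\delta>0$ such that, with $m=\delta n$, it is NP-hard to distinguish:

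- **Yes:** some set $X$ of size $m$ has $A(X,X)\ge(1-\kappa)m$;
- **No:** every set $X$ of size $m$ has $A(X,X)\le\kappa m$.

Fix a small $\tau$ with $1/\tau$ an integer. Put $\kappa=\tau^7$, $T=m/\tau$ and $L=\lceil\tau m\rceil$. We may assume that $m$ is large.

Each vertex $x$ gives two sub-brands, $x^+$ and $x^-$. The type of each is an independent *label* $(w,j)$, where $w\sim A_{x\cdot}$ and $j$ is uniform in $[L]$. Identify the labels with distinct nonzero vectors of $\mathbb F_2^h$, where $2^h=O(nL)$.

The targets are the points of $\mathbb F_2^h$, each with gain $2^{-h}$. A plus sub-brand with label $a$ is accepted by $\{v:a\cdot v=0\}$, and a minus sub-brand by the complement. One play reveals the type, so the belief model has polynomial size. Two different labels earn exactly $3/4$. Equal labels with opposite signs earn 1.

*Yes case.* Spend $m$ seasons playing both sub-brands of every $x\in X$. For each sign, a vertex $w\in X$ is drawn with probability at least $1-e^{-A(w,X)}\ge A(w,X)/2$. The expected number of vertices drawn with both signs is therefore at least $(1-\kappa)^2m/4$.

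By bounded differences, this number is at least $m/6$ with probability $1-o(1)$. Each such vertex independently gives equal labels with opposite signs with probability at least $1/L$. A matching pair is thus found with probability $1-O(\tau)$. Playing it afterwards shows that $\mathrm{OPT}\ge(1-O(\tau))T$.

*No case.* A policy reveals at most $2T$ types, which we order one at a time. For each drawn vertex $w$, let $N_w$ count its draws after the first.

The played vertices and drawn vertices together form a set $Z$ of size at most $4T$. Split $Z$ into $O(1/\tau)$ parts of size at most $m/2$. Each pair of parts lies in a set of size $m$, so $A(Z,Z)=O(\kappa m/\tau^2)$. The conditional probabilities of a repeated draw sum to at most $2A(Z,Z)$. Hence
$$\mathbb E\sum_wN_w=O(\tau^5m).$$

After the first draw of $w$, the conditional probabilities of further draws sum to at most $2\sum_xA_{xw}=2$. So $e^{N_w}$ has conditional mean at most $e^{2(e-1)}$, and $\mathbb E\sum_wN_w^3=O(T)$. By Cauchy–Schwarz,
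$$\mathbb E\sum_wN_w^2=O\big(\sqrt{\tau^5m\cdot m/\tau}\big)=O(\tau^2m).$$

At most $\sum_wN_w^2$ pairs of revealed types share a vertex. The second coordinate of each new label is uniform and independent of the past. A label therefore repeats with probability $O(\tau^2m/L)=O(\tau)$, and $\mathrm{OPT}\le(3/4+O(\tau))T$. Choosing $\tau$ small compared with $c-\epsilon$ completes the proof. ∎

## References

[1] X. Dai, X. Sun, J. Zuo, X. Liu and J. C. S. Lui. A unified online-offline framework for co-branding campaign recommendations. KDD, 2025. arXiv:2505.22254.

[2] W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.

[3] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[4] N. Alon, I. Gamzu and M. Tennenholtz. Optimizing budget allocation among channels and influencers. WWW, 2012.

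[5] U. Feige. A threshold of ln n for approximating set cover. Journal of the ACM, 1998.

[6] V. F. Farias and R. Madan. The irrevocable multiarmed bandit problem. Operations Research, 2011.

[7] S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

[8] P. Whittle. Restless bandits: Activity allocation in a changing world. Journal of Applied Probability, 1988.

[9] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. SODA, 2011.

[10] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC, 2013.

[11] H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. ICALP, 2018. arXiv:1805.07742.

[12] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. JAIR, 2011.

[13] A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman and Y. Singer. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. SODA, 2016.

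[14] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[15] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. Journal of Combinatorial Optimization, 2004.

[16] N. Alon, R. Yuster and U. Zwick. Color-coding. Journal of the ACM, 1995.

[17] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. STOC, 2010.
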